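# The Exact Range of Constant Stepsizes for the Central Limit Theorem in Markovian LSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when averaged linear stochastic approximation (LSA) with a constant stepsize and Markovian data obeys a central limit theorem (CLT). Huo, Chen and Xie proved the CLT for sufficiently small stepsizes. We treat every stepsize with a negative Lyapunov exponent. For uniformly ergodic data, we show that finite stationary variance suffices, and we give a necessary and sufficient condition. For finite-state chains with independent marks, this condition is $\varrho<1$, where $\varrho$ is the spectral radius of a finite matrix. At $\varrho=1$ the limit is still Gaussian, with a logarithmic correction to the scaling. For $\varrho>1$ no normalization gives a Gaussian limit, and we find the exact polynomial order of the error. The update matrices need not be invertible, irreducible or proximal. For nondegenerate problems, batch-means confidence intervals are valid uniformly in the stepsize, up to and including the critical value.

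## 1 Introduction

Stochastic approximation solves an equation by following noisy evaluations of it, one observation at a time. Its linear form includes least-squares stochastic gradient descent (SGD) and temporal-difference learning, where the data often form a Markov chain. With a constant stepsize the initial point is forgotten geometrically fast, and confidence intervals can be built from the iterates themselves.

Such intervals rest on a CLT. Huo, Chen and Xie [1, Theorem 3.1] consider uniformly ergodic data, bounded coefficients and a Hurwitz mean matrix. They prove that
$$\sqrt T\,(\bar\theta_T-\mathbb E\theta_\infty)\Rightarrow\mathcal N(0,\Sigma^*)$$
for all stepsizes below some $\alpha_0$. This threshold comes from contraction estimates and is only sufficient. It leaves open how large the stepsize may be, and what happens beyond that value.

We answer both questions for all stepsizes with a negative Lyapunov exponent. Theorem 3.1 extends the CLT of [1] to every such stepsize at which its covariance formula is meaningful. It also characterizes the CLT when the iterates lack moments. Theorem 3.2 turns this characterization into a spectral trichotomy for finite-state, hidden Markov and i.i.d. data. Theorem 4.1 gives Gaussian approximation and valid intervals uniformly through the critical stepsize. Proposition 5.1 locates the threshold for Richardson–Romberg (RR) extrapolation.

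### 1.1 Related Work

The CLT for averaged iterates with diminishing stepsizes is classical [3]. For small constant stepsizes, see [4] for i.i.d. data and [1, 2, 5, 6] for Markovian data. Rates of Gaussian approximation with diminishing stepsizes are proved in [7, 8]. Recent work treats momentum SGD under moment contraction [9], and Gaussian limits for SGD without stationary moments [10].

A second line of work concerns affine recursions with heavy tails, starting with Kesten [11]. The closest result is that of Gao, Guivarc'h and Le Page [12, Theorem 1.1]. They assume i.i.d. invertible matrices that are strongly irreducible and proximal. According to the tail index, they obtain a $\sqrt T$ CLT, a $\sqrt{T\log T}$ CLT, or a stable limit. Similarity matrices are treated in [13], and applications to SGD in [14, 15]. Scalar recursions with Markov coefficients are studied in [16, 17], logarithmic tail corrections for triangular matrices in [18], and infinite-variance Gaussian limits for stationary series in [19].

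Theorem 3.2 allows Markov dependence and drops the structural hypotheses of [12]. Those hypotheses always fail for RR extrapolation, whose update matrices are block diagonal. The answer also changes without them: the CLT can hold with infinite stationary mean, and the critical scaling can contain higher powers of $\log T$. Unlike [12], we assume bounded coefficients and do not identify non-Gaussian limits.

Our proofs use Gordin's martingale approximation [20] and the resampling of one innovation, as in Wu [21]. Necessary conditions for the CLT were proved in other settings by Esseen and Janson [22] and by Gouëzel [23]. The adjoint recursion below appears in [12], and our dimension reduction is modeled on Kalman's minimal realization [24]. Second-moment operators are standard for Markov jump linear systems [25].

## 2 Problem Setup

We study the iteration
$$\theta_{t+1}=\theta_t+\alpha\big(A(x_t)\theta_t+b(x_t)\big),\qquad \theta_t\in\mathbb R^d .$$

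**Assumption 1.** $(x_t)$ is a uniformly ergodic Markov chain on a Borel space $\mathcal X$, with kernel $P$ and stationary law $\pi$. The law of $(x_0,\theta_0)$ is arbitrary, and the later data are independent of $\theta_0$ given $x_0$.

**Assumption 2.** $A$ and $b$ are bounded and measurable.

Write $M_t=I+\alpha A(x_t)$ and $\Phi_{i,t}=M_{t-1}\cdots M_i$, with $\Phi_{t,t}=I$. We call $\alpha$ *stable* if the Lyapunov exponent is negative:
$$\inf_{t\ge1}t^{-1}\,\mathbb E_\pi\log\|\Phi_{0,t}\|<0 .$$
Then $\theta_t$ converges in law to a limit $\theta_\infty$, and there is a stationary run of the algorithm (Appendix A). We fix $\ell\in\mathbb R^d$ and put
$$\bar\theta_T=\frac1T\sum_{t<T}\theta_t,\qquad S_T=\sum_{t<T}\ell^\top\theta_t .$$

The small stepsizes of [1] are stable, with $\theta_\infty\in L^2$. Indeed, for these stepsizes and $x_0\sim\pi$, the iterates converge to $\theta_\infty$ in Wasserstein-2 distance from every initial point [2]. Comparing the initial points $Rv$ and $0$ gives $\limsup_tR\|\Phi_{0,t}v\|_{L^2}\le2\|\theta_\infty\|_{L^2}$ for all $R$. Hence $\mathbb E\|\Phi_{0,t}\|^2\to0$, and Jensen's inequality gives stability.

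## 3 Central Limit Theorem

### 3.1 Uniformly Ergodic Data

The chain can be generated $m$ steps at a time from i.i.d. innovations $(\xi_k)_{k\in\mathbb Z}$, each of which erases the chain's memory with a fixed positive probability. Fix such a construction (Appendix A). Let $(\theta_t)$ be the stationary run, and obtain $(\theta_t')$ by replacing $\xi_0$ with an independent copy. Define
$$J=\sum_{t\ge0}\ell^\top(\theta_t-\theta'_t),\qquad D=\mathbb E[J\mid \xi_k,\ k\le0].$$
The series converges almost surely for every stable $\alpha$. The variable $D$ is defined when $J$ is integrable.

**Theorem 3.1.** *Let Assumptions 1–2 hold and let $\alpha$ be stable.*

1. *If $\mathbb E\|\theta_\infty\|^2<\infty$, then*
$$\sqrt T(\bar\theta_T-\mathbb E\theta_\infty)\Rightarrow\mathcal N(0,\Sigma^*),\qquad \Sigma^*=\lim_{T\to\infty}T\operatorname{Cov}(\bar\theta_T),$$
*where the covariance is computed for the stationary run.*
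2. *There are $\mu\in\mathbb R$ and $\sigma^2\ge0$ with $(S_T-T\mu)/\sqrt T\Rightarrow\mathcal N(0,\sigma^2)$ if and only if*
$$\mathbb E|J|^p<\infty\ \text{ for some }p>1,\qquad\text{and}\qquad\mathbb ED^2<\infty. \tag{3.1}$$
*In that case $\sigma^2=\mathbb ED^2/m$. If (3.1) fails, no centering makes $(S_T-c_T)/\sqrt T$ tight.*

The proof is in Appendix B.1. Part 1 contains the theorem of [1], whose displayed formula for $\Sigma^*$ omits the factor $T$. The moment hypothesis cannot be weakened while keeping this formula, since $\bar\theta_T,\bar\theta_{T+1}\in L^2$ implies $\theta_T\in L^2$.

### 3.2 A Spectral Criterion

The next assumption covers finite chains, i.i.d. data on any Borel space, and hidden Markov models.

**Assumption 3.** $x_t=(s_t,\zeta_t)$, where $(s_t)$ is a finite, irreducible, aperiodic chain, and $(\zeta_t)$ is i.i.d. and independent of $(s_t)$.

Alongside the stationary run, consider the adjoint process
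$$u_t=\sum_{i\ge t}\Phi_{t,i}^\top\ell,\qquad u_t=\ell+M_t^\top u_{t+1}.$$
Displacing $\theta_t$ by $v$ changes the total output from time $t$ onward by $u_t^\top v$.

Given $s_0=s$, let $V_s$ and $O_s$ be the linear spaces parallel to the affine hulls of the supports of $\theta_0$ and $u_0$, respectively. The noise moves the iterate only along $V_s$. A displacement in $O_s^\perp$ has a nonrandom total effect, and it will telescope out of $S_T$.

Let $W_s$ be the orthogonal complement of $V_s\cap O_s^\perp$ in $V_s$, and let $\Pi_s$ be the orthogonal projection onto $W_s$. Define
$$B_t=\Pi_{s_{t+1}}M_t\Pi_{s_t},\qquad(\mathcal KH)_s=\mathbb E\big[B_0^\top H_{s_1}B_0\mid s_0=s\big].$$
The map $\mathcal K$ acts on the finite-dimensional space of families $H=(H_s)$ of symmetric matrices. Let $\varrho=\varrho(\alpha)$ be its spectral radius, and set
$$\Lambda(p)=\lim_{t\to\infty}t^{-1}\log\mathbb E\|B_{t-1}\cdots B_0\|^p .$$

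**Theorem 3.2.** *Let Assumptions 1–3 hold and let $\alpha$ be stable. There is $\mu\in\mathbb R$ such that the following hold.*

1. *If $\varrho<1$, then $(S_T-T\mu)/\sqrt T\Rightarrow\mathcal N(0,\sigma^2)$ for some $\sigma^2\ge0$.*
2. *If $\varrho=1$, let $\beta\ge1$ be the size of the largest Jordan block of $\mathcal K$ for an eigenvalue of modulus one. Then*
$$(S_T-T\mu)/a_T\Rightarrow\mathcal N(0,1)\qquad\text{for a sequence with }a_T^2\asymp T(\log T)^\beta .$$
3. *If $\varrho>1$, then $\Lambda$ has a unique zero $\kappa\in(0,2)$, and*
$$\frac{\log|S_T-T\mu|}{\log T}\to\frac1\kappa\quad\text{in probability}.$$
*Moreover, $\sup_y\mathbb P(|S_T-y|\le T^{1/\kappa-\epsilon})\to0$ for every $\epsilon>0$, and no centering and scaling of $S_T$ converges to $\mathcal N(0,1)$.*

*In cases 1 and 2, $\mu=\ell^\top\mathbb E\theta_\infty$ whenever this mean exists. In particular, the $\sqrt T$ CLT holds if and only if $\varrho(\alpha)<1$.*

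The proof is in Appendices B.2–B.4. We call a stable stepsize *nondegenerate* if $V_s=O_s=\mathbb R^d$ for all $s$. In that case $B_t=M_t$.

## 4 Statistical Inference up to the Critical Stepsize

The normalization changes order at $\varrho=1$. A pointwise CLT therefore says little about stepsizes near that value, and we need a uniform statement.

### 4.1 Inference Procedure

We use the classical batch-means interval with a fixed number $K\ge2$ of batches [26]. Let $Y_1,\dots,Y_K$ be the averages of $\ell^\top\theta_t$ over consecutive batches of length $\lfloor T/K\rfloor$, and let $\bar Y$ be their mean. For $q\in(0,1)$, set
$$\mathrm{CI}_T=\bar Y\pm t_{K-1,\,1-q/2}\Big(\frac1{K(K-1)}\sum_{j=1}^K(Y_j-\bar Y)^2\Big)^{1/2},$$
where $t_{K-1,\,1-q/2}$ is the Student quantile. Computing this interval requires neither $\varrho$ nor $a_T$.

### 4.2 Uniform Validity

Put $\mu(\alpha)=\ell^\top\mathbb E\theta^{(\alpha)}_\infty$ and $R_\alpha(n)=\sum_{0\le j\le n}\mathbb E_\pi\|\Phi_{0,j}\|^2$.

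**Theorem 4.1.** *Let Assumptions 1–3 hold. Let $\mathcal I$ be a compact set of stable, nondegenerate stepsizes on which $\varrho\le1$. Let $\mathcal I_T$ be its $\delta_T$-neighborhood, for any sequence $\delta_T\downarrow0$. For large $T$ and $\alpha\in\mathcal I_T$, the mean $\mu(\alpha)$ exists, and there are numbers $a_T(\alpha)$ such that*
$$\sup_{\alpha\in\mathcal I_T}\sup_y\Big|\mathbb P\Big(\frac{S_T-T\mu(\alpha)}{a_T(\alpha)}\le y\Big)-\mathbb P\big(\mathcal N(0,1)\le y\big)\Big|\to0,$$
$$\sup_{\alpha\in\mathcal I_T}\big|\mathbb P(\mu(\alpha)\in\mathrm{CI}_T)-(1-q)\big|\to0 .$$
*For constants $c,C>0$ independent of $\alpha$ and $T$,*
$$cT\,R_\alpha(c\log T)\le a_T(\alpha)^2\le CT\,R_\alpha(C\log T).$$

The proof is in Appendix B.3. The set $\mathcal I_T$ may contain stepsizes with $\varrho>1$. On the other hand, Theorem 3.2 shows that Gaussian approximation fails if $\mathcal I$ itself contains one.

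The interval covers the stationary mean. Its bias relative to the solution of the mean equation is a separate issue, which [1, 2] address by RR extrapolation.

## 5 Explicit Thresholds

### 5.1 Stepsize Selection in RR Extrapolation

RR extrapolation runs distinct stepsizes $\alpha_1,\dots,\alpha_L$ on the same data and reports $\sum_jh_j\bar\theta_T^{(\alpha_j)}$, with nonzero weights $h_j$. Stacking the runs gives one LSA recursion with output vector $(h_1\ell,\dots,h_L\ell)$, so the theorems above apply.

For finite $\mathcal X$, let $\bar\varrho(\alpha)$ be the spectral radius of the block matrix
$$\big[P(x,y)\,(I+\alpha A(x))^\top\otimes(I+\alpha A(x))^\top\big]_{x,y\in\mathcal X}.$$

**Proposition 5.1.** *Let $\mathcal X$ be finite, with all $P(x,y)>0$, all $\|A(x)\|\le1$, and $\bar A=\mathbb E_\pi A$ Hurwitz. Assume that:*

- *the matrices $A(x)$ have no common invariant subspace other than $0$ and $\mathbb R^d$;*
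- *no $\theta$ solves $A(x)\theta+b(x)=0$ for all $x$;*
- *no $u$ solves $A(x)^\top u+\ell=0$ for all $x$.*

*Let $L\ge1$ and let $\alpha_1,\dots,\alpha_L\in(0,1)$ be distinct and stable. Then the stacked recursion is stable and nondegenerate, with $\varrho=\max_j\bar\varrho(\alpha_j)$. Its output obeys the $\sqrt T$ CLT if and only if $\bar\varrho(\alpha_j)<1$ for every $j$.*

The proof is in Appendix B.5. The three conditions do not involve the stepsizes. Under them, no choice of nonzero weights can cancel the heavy tails produced by a stepsize that is too large.

### 5.2 Special Cases

**A two-state chain.** Let $d=1$ and $b=\ell=1$. Let $A(x_t)\in\{-1,\tfrac12\}$ keep its value with probability $0.9$ at each step. Every $\alpha\in(0,1)$ is stable, since $(1-\alpha)(1+\alpha/2)<1$. Proposition 5.1 applies, and
$$\det(I-\mathcal K)=\tfrac{\alpha}{40}\,(4-69\alpha+16\alpha^2+8\alpha^3).$$
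The smaller eigenvalue of $\mathcal K$ is below one because $\det\mathcal K<1$. So this expression has the sign of $1-\varrho$.

The cubic has a single root $\alpha_c\approx0.0588$ in $(0,1)$. The three cases of Theorem 3.2 are $\alpha<\alpha_c$, $\alpha=\alpha_c$ and $\alpha_c<\alpha<1$. Uniformly on any interval $[\alpha_1,\alpha_c]$ with $\alpha_1>0$, Theorem 4.1 gives
$$a_T(\alpha)^2\asymp T\min\{\log T,\ (\alpha_c-\alpha)^{-1}\}.$$

**A higher power of the logarithm.** Let $\zeta_t$ be i.i.d. and uniform on $\{-1,\tfrac12\}$. Take
$$A=\begin{pmatrix}\zeta&1\\0&\zeta\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad\ell=\begin{pmatrix}1\\0\end{pmatrix},\qquad\alpha=\tfrac45 .$$
The factors $1+\alpha\zeta_t\in\{\tfrac15,\tfrac75\}$ have second moment one and negative mean logarithm. Also $\|\Phi_{0,t}\|\asymp t\prod_{i<t}(1+\alpha\zeta_i)$. Hence $\alpha$ is stable and $\mathbb E\|\Phi_{0,t}\|^2\asymp t^2$.

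The only invariant line of $A$ is the first axis, and that of $A^\top$ is the second. The second coordinate of $\theta_0$ and the first coordinate of $u_0$ are nonconstant. By the invariance proved in Appendix B.2, $\alpha$ is therefore nondegenerate. The Gaussian normalization has order $\sqrt{T\log^3T}$.

**A CLT with infinite mean.** Let $y_t$ be independent uniform signs and $x_t=(y_t,y_{t+1})$. Take $\alpha=b=\ell=1$ and $A(x_t)=(y_t-1)y_{t+1}-1$, so that $\bar A=-1$. The stepsize is stable because $M_t=0$ when $y_t=1$.

One $+1$ followed by $n$ values $-1$ produces the iterate $2^n-1$. This has probability $2^{-n-1}$, so $\mathbb E|\theta_\infty|=\infty$. However,
$$\theta_t=y_{t+1}+y_t\theta_t-y_{t+1}\theta_{t+1},$$
and therefore $\sqrt T\,\bar\theta_T\Rightarrow\mathcal N(0,1)$. Here $u_t=y_t$, so $O_s=0$ and $\varrho=0$. This shows that the spaces $O_s$ are needed in Theorem 3.2.

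## 6 Conclusion

Among stable stepsizes, the CLT for averaged Markovian LSA holds exactly under (3.1). For finite-state chains with independent marks, this condition reads $\varrho(\alpha)<1$. For nondegenerate problems, Gaussian inference remains valid uniformly up to $\varrho=1$.

We have not treated a zero Lyapunov exponent, rates of convergence near the threshold, or the limit laws when $\varrho>1$. It would also be useful to estimate $\varrho(\alpha)$ from the data while the algorithm runs.

## Appendix A. Properties of Markovian LSA

Throughout the appendices, $\alpha$ is stable. Positive constants $c,C$ may change from line to line and do not depend on time indices.

**Small moments.** There is $\eta\in(0,\frac12]$ such that
$$\sup_x\mathbb E_x\|\Phi_{0,t}\|^{2\eta}\le Ce^{-ct}. \tag{A.1}$$
To see this, choose $n$ and $\delta>0$ with $\mathbb E_\pi\log(\|\Phi_{0,n}\|\vee\delta)<0$. Put $Y=\sum_{j<N}\log(\|\Phi_{jn,(j+1)n}\|\vee\delta)$. Uniform ergodicity gives $\sup_x\mathbb E_xY<0$ for large $N$. Since $Y$ is bounded, $\sup_x\mathbb E_xe^{2\eta Y}<1$ for small $\eta$. Now use $\|\Phi_{0,nN}\|\le e^Y$ and the Markov property.

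For two-sided stationary data, the series $\theta_t=\alpha\sum_{i<t}\Phi_{i+1,t}b(x_i)$ therefore converges almost surely. It defines the stationary run, and $\mathbb E\|\theta_0\|^{2\eta}<\infty$.

**Independent innovations.** We use backward coupling, as in [28]. Uniform ergodicity gives $m\ge1$, $\varepsilon>0$ and a probability measure $\nu_0$ with $P^m(x,\cdot)\ge\varepsilon\nu_0$ for all $x$ [27, Theorem 16.0.2].

Write $\hat x_k=x_{km}$. With probability $\varepsilon$, draw $\hat x_{k+1}$ from $\nu_0$, and call this a *reset* at $k$. Otherwise draw it from the residual kernel. Then draw the intermediate states conditionally on the endpoints. On a Borel space this construction can be written as
$$(x_{km},\dots,x_{km+m-1},\hat x_{k+1})=F(\hat x_k,\xi_k),$$
with $F$ measurable and the $\xi_k$ i.i.d. Under Assumption 3 we may instead take $\hat x_k=s_{km}$ and include the marks in $\xi_k$. We do so in Appendix B.4.

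Let $\mathcal F_k=\sigma(\xi_i:i\le k)$. Looking back to the last reset defines the stationary chain, with $\hat x_k$ measurable with respect to $\mathcal F_{k-1}$.

**Initial conditions.** Drive an arbitrary run and the stationary run with the same $(\xi_k)_{k\ge0}$. Their data agree after the first reset. By (A.1), the differences of their iterates are then absolutely summable almost surely. This proves convergence in law to $\theta_\infty$, and it lets us work with the stationary run from now on. Put
$$X_k=\sum_{km\le t<(k+1)m}\ell^\top\theta_t,\qquad Z_N=\sum_{0\le k<N}X_k .$$
Then $X_k$ is $\mathcal F_k$-measurable and $S_T=Z_{\lfloor T/m\rfloor}+O_P(1)$.

**Localization.** There are functions $X_{k,n}$ of $(\xi_{k-n+1},\dots,\xi_k)$, stationary in $k$, with
$$\mathbb E|X_k-X_{k,n}|^\eta\le Ce^{-cn}. \tag{A.2}$$
Let $j=k-\lfloor n/2\rfloor$. If a reset occurs at an index in $(k-n,j)$, compute $X_{k,n}$ by restarting the iteration from $0$ at time $jm$. The error is then $\sum_t\ell^\top\Phi_{jm,t}\theta_{jm}$, summed over block $k$. The remaining event has exponentially small probability, and on it we set $X_{k,n}=0$. Cauchy–Schwarz and (A.1) give (A.2).

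Consequently, replacing innovations with indices at most $k-n$ by independent copies changes $X_k$ by a variable whose $\eta$th moment is at most $Ce^{-cn}$. Let primes denote the replacement of $\xi_0$ by $\xi_0'$. Then $J=\sum_{k\ge0}(X_k-X_k')$ converges absolutely almost surely, and
$$\mathbb E|J-J_n|^\eta\le Ce^{-cn},\qquad J_n=\sum_{0\le k<n}(X_{k,n}-X'_{k,n}). \tag{A.3}$$
The variable $J_n$ is symmetric. It depends only on $\xi_0'$ and the $\xi_i$ with $|i|<n$.

## Appendix B. Deferred Proofs

We repeatedly use the Billingsley–Ibragimov theorem: stationary ergodic martingale differences in $L^2$ satisfy the $\sqrt N$ CLT, with limiting variance equal to their second moment.

### B.1 Proof of the General Criterion (Theorem 3.1)

**Lemma B.1.** *Let $a_N\ge1$. If $\frac N{\log N}\mathbb P(|J|>5a_N)\to\infty$ along a sequence of $N$, then $\sup_y\mathbb P(|Z_N-y|\le a_N)\to0$ along that sequence.*

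*Proof.* Take $n=\lceil C\log N\rceil$ and $\tilde Z=\sum_{0\le k<N}X_{k,n}$. For a large enough constant, (A.2) and (A.3) give
$$\mathbb P(|Z_N-\tilde Z|>1)+\mathbb P(|J-J_n|>1)=O(1/N).$$
Obtain $\tilde Z^*$ by resampling $\xi_{2nj}$ for $0\le j<r=\lfloor N/(2n)\rfloor$. Given the other innovations, $\tilde Z$ and $\tilde Z^*$ are i.i.d. By Jensen's inequality,
$$\mathbb P(|\tilde Z-y|\le2a_N)^2\le\mathbb P(|\tilde Z-\tilde Z^*|\le4a_N).$$
The difference $\tilde Z-\tilde Z^*$ is a sum of $r$ independent copies of $J_n$. The number $L$ of copies exceeding $4a_N$ in absolute value tends to infinity in probability.

Condition on the absolute values of the copies. By the Erdős–Littlewood–Offord inequality [29], a sum with independent uniform signs and $L$ terms larger than $4a_N$ lies in a given interval of length $8a_N$ with probability at most $C(1+L)^{-1/2}$. This tends to zero. ∎

The lemma has the following consequence:
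$$\text{if }(Z_N-c_N)/a_N\text{ is tight along }N=2^j\text{ and }a_N=N^{1/2+o(1)},\text{ then }J\in L^p\text{ for all }p<2. \tag{B.1}$$
Indeed, tightness forces $\mathbb P(|J|>Ca_{2^j})\le Cj2^{-j}$.

Next, call $\omega=(\xi_k)_{k<0}$ a past and $\gamma=(\xi_k)_{k\ge0}$ a future. For independent pasts $\omega,\omega^*$ and independent futures $\gamma,\tilde\gamma$, define
$$\Psi(\omega,\omega^*,\gamma)=\sum_{k\ge0}\big[X_k(\omega,\gamma)-X_k(\omega^*,\gamma)\big],\qquad\Delta=\Psi(\omega,\omega^*,\gamma)-\Psi(\omega,\omega^*,\tilde\gamma).$$

**Lemma B.2.** *We have $\Delta=\sum_{i\ge1}(J^i-\tilde J^i)$ almost surely, where each $J^i$ and $\tilde J^i$ has the law of $J$, and $\mathbb E|J^i-\tilde J^i|^\eta\le Ce^{-ci}$.*

*Proof.* Let $\omega^i$ be $\omega$ with coordinates $-1,\dots,-i$ taken from $\omega^*$. Put
$$J^i=\sum_{k\ge-i}\big[X_k(\omega^{i-1},\gamma)-X_k(\omega^i,\gamma)\big],$$
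and define $\tilde J^i$ in the same way with $\tilde\gamma$. The terms with $k<0$ cancel in $J^i-\tilde J^i$. The sum over $i$ therefore telescopes, and its remainder tends to zero by (A.2). Finally, $J^i$ and $\tilde J^i$ share the approximation (A.3) with $n=i$. ∎

**Part 1.** Let $j=\lfloor k/2\rfloor$. Let $\mathcal E$ be the event that a reset occurs in $[1,j)$ and that $\|\Phi_{jm,t}\|\le e^{-c_1k}$ for all $t$ in block $k$. For small $c_1$, (A.1) gives $\mathbb P(\mathcal E^c\mid\mathcal F_0)\le Ce^{-ck}$ almost surely.

On $\mathcal E$ we have $|X_k-X_k'|\le Ce^{-c_1k}\|\theta_{jm}-\theta'_{jm}\|$. On $\mathcal E^c$ we apply the conditional Cauchy–Schwarz inequality. Together these give
$$\big\|\mathbb E[X_k\mid\mathcal F_0]-\mathbb E[X_k\mid\mathcal F_{-1}]\big\|_{L^2}=\big\|\mathbb E[X_k-X'_k\mid\mathcal F_0]\big\|_{L^2}\le Ce^{-ck}\|\theta_\infty\|_{L^2}.$$
Summing martingale increments shows that $\|\mathbb E[X_k\mid\mathcal F_{-1}]-\mathbb EX_0\|_{L^2}$ decays geometrically. Hence $g_k=\sum_{i\ge k}(\mathbb E[X_i\mid\mathcal F_{k-1}]-\mathbb EX_0)$ converges in $L^2$. The variables $X_k-\mathbb EX_0-g_k+g_{k+1}$ are stationary ergodic martingale differences in $L^2$.

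Thus $S_T-\mathbb ES_T$ is within $O(1)$ in $L^2$ of their partial sum. The CLT and the convergence of $\operatorname{Var}(S_T)/T$ follow. Since $\ell$ is arbitrary, polarization and the Cramér–Wold theorem finish the proof.

**Part 2, sufficiency.** Assume (3.1). Interpolating between the $\eta$th and $p$th moments in Lemma B.2 gives $\Delta\in L^1$. By Fubini's theorem, there is a past $\omega^\circ$ such that $\Psi(\omega,\omega^\circ,\cdot)$ is integrable for all $\omega$ in a set of full measure. Let $g(\omega)$ be its mean. For any $\omega,\omega^*$ in that set,
$$g(\omega)-g(\omega^*)=\mathbb E_\gamma\Psi(\omega,\omega^*,\gamma). \tag{B.2}$$

Write $\omega\xi_0$ for the past extended by one innovation, and put $Y(\omega,\xi_0)=X_0+g(\omega\xi_0)$. Applying (B.2) to extended pasts gives, almost surely,
$$Y(\omega,\xi_0)-Y(\omega,\xi_0')=\mathbb E[J\mid\omega,\xi_0,\xi_0'],$$
$$Y(\omega,\xi_0)-Y(\omega^*,\xi_0)=\mathbb E_\gamma[\Psi(\omega,\omega^*,\gamma)\mid\xi_0].$$
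The first identity shows that $Y(\omega,\cdot)$ has a finite mean $\bar Y(\omega)$, and that $D=Y-\bar Y$. The second identity and (B.2) show that $\bar Y-g$ is almost surely a constant, which we call $m\mu$.

Let $D_k$ and $g_k$ be the shifts of $D$ and $g$. We have proved
$$X_k=m\mu+D_k+g_k-g_{k+1}.$$
The $D_k$ are stationary ergodic martingale differences in $L^2$, and $g_0-g_N=O_P(1)$. The CLT follows, with $\sigma^2=\mathbb ED^2/m$.

**Part 2, necessity.** Suppose $(Z_N-c_N)/\sqrt N$ is tight. By (B.1), $J\in L^p$ for all $p<2$. Tightness also gives $\delta>0$ such that, with $\tau=\delta/\sqrt N$,
$$|\mathbb Ee^{i\tau Z_j}|\ge\tfrac12\qquad\text{for all }j\le N.$$

The martingale increments of $e^{i\tau Z_N}$ along $(\mathcal F_k)$ have squared norms summing to at most one. So some increment with index $k\in[0,N/2]$ has squared norm at most $2/N$. Remove the $\mathcal F_{k-1}$-measurable factor $e^{i\tau Z_k}$ and shift time. With $j=N-k\ge N/2$, we obtain
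$$\mathbb E|U_N|^2\le2/\delta^2,\qquad U_N=\mathbb E\Big[e^{i\tau Z_j}\,\frac{1-e^{-i\tau(Z_j-Z_j')}}{\tau}\,\Big|\,\mathcal F_0\Big].$$
The fraction converges to $iJ$ in $L^1$. This follows from $\mathbb E|Z_j-Z_j'-J|^\eta\le Ce^{-cN}$, the bound $|e^{iy}-1|\le2|y|^\eta$, and dominated convergence.

Now fix $n$ and let $\hat J=\mathbb E[J\mid\mathcal F_n,\xi_0']$. Obtain $Z_j^*$ by resampling all innovations with index at most $n$. By (A.2), $\sup_j|Z_j-Z_j^*|<\infty$ almost surely, so $e^{i\tau Z_j}-e^{i\tau Z_j^*}\to0$. By independence,
$$\mathbb E[e^{i\tau Z_j^*}\hat J\mid\mathcal F_0]=D\,\mathbb Ee^{i\tau Z_j}.$$
Since $\hat J\to J$ in $L^1$ as $n\to\infty$, we conclude that $U_N-iD\,\mathbb Ee^{i\tau Z_j}\to0$ in $L^1$. Fatou's lemma along an almost surely convergent subsequence gives $\mathbb ED^2\le8/\delta^2$. ∎

### B.2 The Reduced Recursion

From now on Assumption 3 holds. We write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on $s_0=s$, and $|\cdot|$ for the Euclidean norm. Write the two affine hulls as $\theta_s^\circ+V_s$ and $u_s^\circ+O_s$.

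Condition on the edge $(s_t,\zeta_t,s_{t+1})$. The conditional law of $\theta_t$ then depends only on $s_t$, and that of $u_{t+1}$ only on $s_{t+1}$. Hence, almost surely, both recursions map hulls into hulls. In particular,
$$M_tV_{s_t}\subset V_{s_{t+1}},\qquad M_t^\top O_{s_{t+1}}\subset O_{s_t},$$
$$\hat e_t:=M_t\theta^\circ_{s_t}+\alpha b(x_t)-\theta^\circ_{s_{t+1}}\in V_{s_{t+1}},\qquad\hat o_t:=\ell+M_t^\top u^\circ_{s_{t+1}}-u^\circ_{s_t}\in O_{s_t}.$$
It follows that $M_t$ also preserves the family $V_s\cap O_s^\perp$. Therefore
$$B_{i,t}:=B_{t-1}\cdots B_i=\Pi_{s_t}\Phi_{i,t}\Pi_{s_i},\qquad B_{t,t}:=\Pi_{s_t}.$$

Define
$$w_t=\Pi_{s_t}(\theta_t-\theta^\circ_{s_t}),\quad z_t=\Pi_{s_t}(u_t-u^\circ_{s_t}),\quad e_t=\Pi_{s_{t+1}}\hat e_t,\quad o_t=\Pi_{s_t}\hat o_t .$$
Substitution gives
$$w_{t+1}=B_tw_t+e_t,\qquad z_t=B_t^\top z_{t+1}+o_t,\qquad\ell^\top\theta_t=o_t^\top w_t+r_t+G_t-G_{t+1}. \tag{B.3}$$
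Here $G_t=(u^\circ_{s_t})^\top(\theta_t-\theta^\circ_{s_t})$ and $r_t=\ell^\top\theta^\circ_{s_t}+(u^\circ_{s_{t+1}})^\top\hat e_t$. The coefficients $B_t,e_t,o_t,r_t$ are bounded functions of the edge. By (A.1),
$$w_0=\sum_{j\ge0}B_{-j,0}\,e_{-j-1},\qquad z_0=\sum_{t\ge0}B_{0,t}^\top o_t. \tag{B.4}$$

**Spanning.** A vector of $W_s$ orthogonal to $O_s$ is zero, so $\Pi_sO_s=W_s$. Thus, under $\mathbb P_s$, the supports of both $w_0$ and $z_0$ affinely span $W_s$. Let stars denote conditionally independent copies. Compactness of the unit sphere gives $c>0$ such that, for every unit vector $v\in W_s$,
$$\mathbb P_s\big(|v^\top(w_0-w_0^*)|>c\big)\ge c,\qquad\mathbb P_s\big(|v^\top(z_0-z_0^*)|>c\big)\ge c. \tag{B.5}$$

**Moments.** The sequence $\max_s\mathbb E_s\|B_{0,t}\|^p$ is submultiplicative and comparable to $\mathbb E\|B_{0,t}\|^p$. So $\Lambda(p)$ exists, and $\mathbb E\|B_{0,t}\|^p\ge ce^{t\Lambda(p)}$.

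Since $(\mathcal K^tH)_s=\mathbb E_s[B_{0,t}^\top H_{s_t}B_{0,t}]$, we have $\|\mathcal K^t\|\asymp\mathbb E\|B_{0,t}\|^2$. Hence $\Lambda(2)=\log\varrho$. When $\varrho=1$, the Jordan form gives $\mathbb E\|B_{0,t}\|^2\asymp(1+t)^{\beta-1}$.

If $\varrho<1$, Jensen's inequality gives $\Lambda<0$ on $(0,2]$. If $\varrho\ge1$, then $\Lambda$ is finite on $(0,\infty)$ because the $B_t$ are bounded. It is convex by Hölder's inequality, and negative near zero by (A.1). It therefore has a unique zero $\kappa\in(0,2]$ and is negative on $(0,\kappa)$. We have $\kappa=2$ exactly when $\varrho=1$.

**Lemma B.3.** *If $\Lambda(p)<0$, then $w_0\in L^p$, and for all large $a$,*
$$\mathbb E[|w_0|^p;\,|w_0|>a]\le a^p\,\mathbb P(|w_0|>a/C).$$

*Proof.* Integrability follows from (B.4). Choose $n$ with $\max_s\mathbb E_s\|B_{0,n}\|^p<2^{-p-1}$. The difference $w_n-B_{0,n}w_0$ is bounded. So for large $a$, the event $|w_n|>a$ forces $|w_n|\le2|B_{0,n}w_0|$ and $|w_0|>a/C$. By stationarity,
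$$\mathbb E[|w_0|^p;|w_0|>a]\le\tfrac12\mathbb E[|w_0|^p;|w_0|>a/C]\le\tfrac12\mathbb E[|w_0|^p;|w_0|>a]+\tfrac12a^p\,\mathbb P(|w_0|>a/C).$$
Rearranging proves the claim. ∎

**Centering.** Suppose $\Lambda(1)<0$, so that $w_0$ and $z_0$ are integrable. Choose the base points $\theta_s^\circ$ and $u_s^\circ$ so that $\mathbb E_sw_0=\mathbb E_sz_0=0$. Then (B.3) gives $\mathbb E[e_0\mid s_1]=0$ and $\mathbb E[o_0\mid s_0]=0$.

Put $\mu=\mathbb Er_0$. Solving the Poisson equation of the finite chain gives $r_t=\mu+\tilde r_t+\psi(s_t)-\psi(s_{t+1})$, with $\tilde r_t$ bounded and $\mathbb E_s\tilde r_0=0$. Hence
$$S_T-T\mu=\sum_{t<T}\mathsf d_t+O_P(1),\qquad\mathsf d_t=o_t^\top w_t+\tilde r_t. \tag{B.6}$$
Here $\mathbb E[\mathsf d_t\mid\mathcal H_t]=0$, where $\mathcal H_t=\sigma(s_t,\,x_i:i<t)$.

If $\varrho<1$, then $\mathsf d_0\in L^2$, and **case 1 of Theorem 3.2** follows. The ergodic theorem and (B.6) also identify $\mu$ with $\ell^\top\mathbb E\theta_\infty$ whenever that mean exists.

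### B.3 Proof of the Critical and Uniform CLTs (Theorem 3.2, Case 2, and Theorem 4.1)

We prove both results together by letting the coefficients depend on $T$. This dependence is suppressed in the notation.

**Proposition B.4.** *Consider a reduced, centered system from Appendix B.2 with $\varrho\le1$ and some $W_s\ne0$. Let $(B,e,o,\tilde r)$ be $T$-dependent edge functions on the same spaces $W_s$. Assume that they satisfy the same three centering identities and converge uniformly to the coefficients of that system. Define $w_t$ and $\mathsf d_t$ by (B.4) and (B.6), and put $R(n)=\sum_{0\le j\le n}\mathbb E\|B_{0,j}\|^2$.*

*Then there are $a_T$ such that $(a_T^{-1}\sum_{t<\tau T}\mathsf d_t)_{0\le\tau\le1}$ converges in law to standard Brownian motion. For large $T$,*
$$cT\,R(c\log T)\le a_T^2\le CT\,R(C\log T).$$

*Proof.* Fix $p\in(1,2)$, so that $\Lambda(p)<0$ for the limiting system. The choice of $n$ in Lemma B.3 remains valid for all large $T$. Hence that lemma and the bound $\mathbb E_s\|B_{0,t}\|^p\le Ce^{-ct}$ hold uniformly in large $T$. Also, $w_0$ converges in $L^p$ to its counterpart in the limiting system.

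Let $w_t^{(n)}=w_t-B_{t-n,t}w_{t-n}$. The centering of $e$ makes the first series in (B.4) a martingale series, and
$$w_0^{(n)}=\mathbb E[w_0\mid x_t,\ t\ge-n].$$
There is $n_0$ such that, for large $T$ and all $y\in W_s$,
$$\mathbb E_s\big(y^\top w_0^{(n_0)}\big)^2\ge c|y|^2,\qquad\sum_{t<n_0}\mathbb E_s\big(o_t^\top B_{0,t}y\big)^2\ge c|y|^2. \tag{B.7}$$
Indeed, in the limiting system both quadratic forms increase with $n_0$. By (B.4) and (B.5), their kernels decrease to zero. Positive definiteness for a fixed $n_0$ then persists for large $T$.

Let $\phi(y)=y^2\wedge y$ and $\Gamma(s,w)=\mathbb E_s(o_0^\top w+\tilde r_0)^2$. Define
$$h(a)=a^{-2}+\mathbb E\,\phi(|w_0|/a),\qquad f_t=\frac{\Gamma(s_t,w_t)}{a^2}\wedge1,\qquad v(a)=\mathbb Ef_0 .$$
In Steps 1–3, $a$ is any sequence tending to infinity with $T$.

*Step 1: large values are negligible.* We show that for every $\epsilon>0$,
$$\mathbb E\big[|w_0|/a;\ |w_0|>\epsilon a\big]=o(h(a)). \tag{B.8}$$
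Let $\nu_T$ be the law of $(s_0,w_0/a)$ divided by $h(a)$. Then $\int\phi(|w|)\,d\nu_T\le1$, and Lemma B.3 gives $\int_{|w|>1}|w|^p\,d\nu_T\le C$. It therefore suffices to show that every subsequential vague limit $\nu$ on $\{w\ne0\}$ is zero. Note that $\int\phi(|w|)\,d\nu\le1$.

Put $QF(s,w)=\mathbb E_sF(s_1,B_0w)$, using the limiting coefficients. Let $F$ be bounded, Lipschitz in $w$, and zero near $w=0$. The operator $Q$ preserves this class. Stationarity of the $T$th system gives
$$\int F\,d\nu_T=\int\mathbb E_sF(s_1,B_0w+e_0/a)\,d\nu_T .$$
The integrands on the right are uniformly bounded, vanish on a common neighborhood of $w=0$, and converge locally uniformly to $QF$. The $p$th moment bound prevents loss of mass at infinity. Hence $\int F\,d\nu=\int Q^tF\,d\nu$ for all $t$.

For the rest of this step we work in the limiting system. Suppose $\nu\ne0$. Consider the families of subspaces $U_s\subset W_s$ that carry $\nu$ and satisfy $B_0U_{s_0}\subset U_{s_1}$ almost surely. Choose one of least total dimension. It is nonzero.

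The operator $Q$ acts on quadratic forms on $U$, preserves the nonnegative ones, and has spectral radius $\varrho_U\le\varrho\le1$ there. A linear map preserving a closed pointed convex cone with nonempty interior has an eigenvector in that cone for its spectral radius [30, Chapter 1]. So there is a nonzero form $H\ge0$ on $U$ with $QH=\varrho_UH$.

Extend $H$ to $W$ by orthogonal projection, and let $F=H\wedge1$. This function is $\nu$-integrable. Applying the invariance to $(F-\epsilon)_+$ and letting $\epsilon\downarrow0$ gives $\int F\,d\nu=\int Q^tF\,d\nu$. On $U$ we have $Q^tF\le F$ by Jensen's inequality, and $Q^tF\to0$ because $B_{0,t}\to0$ almost surely. Dominated convergence yields $\int F\,d\nu=0$.

Thus $\nu$ is carried by the kernel of $H$ in $U$. This kernel is invariant, since $QH=\varrho_UH$, and it is smaller than $U$. The contradiction proves (B.8).

*Step 2: $v(a)\asymp h(a)$.* The upper bound follows from $\Gamma(s,w)\le C(1+|w|^2)$.

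In the limiting system, $\mathsf d_0$ is not almost surely zero. Otherwise the spanning property of $w_0$ would force $o_0=0$, and then $z_0=0$, contrary to (B.5). Therefore
$$v(a)\ge v(1)a^{-2}\ge ca^{-2}\qquad(a\ge1). \tag{B.9}$$

For small $\epsilon$, the event $|w_0|\le\epsilon a$ forces $\Gamma(s_t,w_t)\le a^2$ for $t<n_0$. For such $t$, the difference $\mathsf d_t-o_t^\top B_{0,t}w_0$ is bounded. By (B.7) and (B.8),
$$n_0v(a)\ge a^{-2}\big(c\,\mathbb E[|w_0|^2;|w_0|\le\epsilon a]-C\big)\ge(c-o(1))h(a)-Ca^{-2}.$$
Together with (B.9), this gives the lower bound.

*Step 3: $cR(c\log a)\le a^2h(a)\le CR(C\log a)$.* Orthogonality gives
$$\mathbb E|w_0^{(n)}|^2=\sum_{j<n}\mathbb E|B_{-j,0}e_{-j-1}|^2\le CR(n).$$
Since $\phi(y+y')\le4y^2+4y'$ for $y,y'\ge0$, we get $a^2h(a)\le1+CR(n)+Cae^{-cn}$. Taking $n=\lceil C\log a\rceil$ proves the upper bound.

In the displayed sum, the $n_0$ consecutive terms starting at $j$ add up to $\mathbb E|B_{-j,0}w_{-j}^{(n_0)}|^2$. By (B.7), this is at least $c\,\mathbb E\|B_{0,j}\|^2$. Hence $\mathbb E|w_0^{(n)}|^2\ge cR(n-n_0)$.

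For $n=\lfloor c\log a\rfloor$ with $c$ small, boundedness of the coefficients gives $|w_0^{(n)}|\le a$. Apply the conditional Jensen inequality to the convex function equal to $y^2$ on $[0,1]$ and to $2y-1$ beyond. This function is at most $2\phi$, so $\mathbb E|w_0^{(n)}|^2\le2a^2h(a)$. The lower bound follows.

*Step 4: the martingale limit.* The function $v$ is continuous and satisfies $ca^{-2}\le v(a)\le C/a$ for $a\ge1$. Choose $a=a_T$ with $Tv(a_T)=1$. Then $c\sqrt T\le a_T\le CT$, and Steps 2–3 give the stated bounds on $a_T$.

By (B.8) and a union bound, $\max_{t<T}|w_t|/a_T\to0$ in probability. We claim that also
$$\sum_{t<\tau T}f_t\to\tau\quad\text{in probability}. \tag{B.10}$$

As a function of $w_t$, the variable $f_t$ is $(C/a)$-Lipschitz and at most $C(1+|w_t|)/a$. Replace $w_t$ by $w_t^{(n)}$, with $n=\lfloor t/2\rfloor$. This changes $\mathbb E[f_t\mid\mathcal H_0]$ by at most $Ce^{-ct}(1+|w_0|)/a$. After the replacement, the conditional mean given $\mathcal H_{t-n}$ is a function of $s_{t-n}$ bounded by $C/a$. Mixing of $(s_t)$ now gives
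$$\big|\mathbb E[f_t\mid\mathcal H_0]-v(a)\big|\le Ce^{-ct}(1+|w_0|)/a .$$
Summing covariances and using (B.8), we obtain for every $\epsilon>0$
$$\operatorname{Var}\Big(\sum_{t<\tau T}f_t\Big)\le CT\,\mathbb E\Big[f_0\,\frac{1+|w_0|}a\Big]\le CT\big[(a^{-1}+\epsilon)v(a)+o(h(a))\big]=C\epsilon+o(1).$$
This proves (B.10).

A square-integrable martingale difference array converges to Brownian motion if its conditional variance sums converge in probability to $\tau$ and its conditional Lindeberg sums converge in probability to zero [31, Theorem 3.2]. Apply this to $a_T^{-1}\mathsf d_t\mathbf 1\{|w_t|\le a_T\}$.

With probability tending to one, the truncation changes nothing and the conditional variances equal $f_t$ for all $t<T$. Since $|\mathsf d_t|\le C(1+|w_t|)$, the conditional Lindeberg sums also vanish with probability tending to one. ∎

**Case 2 of Theorem 3.2.** Take coefficients that do not depend on $T$. Then $R(n)\asymp n^\beta$, and the result follows from (B.6). ∎

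**Theorem 4.1.** By compactness, it suffices to prove each assertion along any sequence $\alpha_T\to\alpha_\infty\in\mathcal I$, with $T$ running through any subsequence. At $\alpha_\infty$ we have $B_t=M_t$ and $\Lambda(1)<0$. Hence $\max_s\mathbb E_s\|\Phi_{0,t}\|\le Ce^{-ct}$ uniformly for $\alpha$ near $\alpha_\infty$.

For these stepsizes take $\Pi_s=I$, $\theta_s^\circ=\mathbb E_s\theta_0$ and $u_s^\circ=\mathbb E_su_0$. The identities (B.3) and (B.6) hold with $\mu=\mu(\alpha)$. Their coefficients are continuous in $\alpha$, because the defining series converge uniformly. The $O_P(1)$ terms, including the effect of the initial condition, are uniform in $\alpha$.

Proposition B.4 now gives the Gaussian limit and the bounds on $a_T$. It also shows that the $K$ centered and normalized batch means converge jointly to i.i.d. centered Gaussian variables with positive variance. Their studentized mean therefore converges to Student's law with $K-1$ degrees of freedom. ∎

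### B.4 Proof of the Supercritical Case (Theorem 3.2, Case 3)

**Upper bound.** If $\kappa>1$, take $p\in(1,\kappa)$. The von Bahr–Esseen inequality for martingale differences [32] gives $\mathbb E|\sum_{t<T}\mathsf d_t|^p\le2T\,\mathbb E|\mathsf d_0|^p$. If $\kappa\le1$, set $\mu=0$ and take $p<\kappa$. Subadditivity of $y\mapsto y^p$ gives $\mathbb E|\sum_{t<T}(o_t^\top w_t+r_t)|^p\le CT$. In both cases $S_T-T\mu=O_P(T^{1/p})$, with $p$ arbitrarily close to $\kappa$.

**The tail of $w_0$.** Choose $\delta>0$ with $\delta\kappa/2+\Lambda(\kappa/2)<0$. Then
$$\mathbb E\big[\|B_{0,t}\|^\kappa;\ \|B_{0,t}\|\le e^{\delta t}\big]\to0,\qquad\text{while}\qquad\mathbb E\|B_{0,t}\|^\kappa\ge c .$$
We also have $\|B_{0,t}\|\le e^{Ct}$. Splitting the remaining range into $O(t)$ dyadic intervals gives, for large $t$, a level $y\in[e^{\delta t},e^{Ct}]$ with $\mathbb P(\|B_{0,t}\|>y)\ge cy^{-\kappa}/t$.

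Run the reduced recursion from $w_0$ and from $w_0^*$ with the same edges. Both endpoints have the law of $w_0$, and they differ by $B_{0,t}(w_0-w_0^*)$. Applying (B.5) to a top right singular vector of $B_{0,t}$ gives
$$\mathbb P(|w_0|>cy)\ge cy^{-\kappa}/t .$$
For large $a$, take $t=\lceil2\delta^{-1}\log a\rceil$, so that $a^2\le y\le a^{C_0}$. For each $p<\kappa$, Lemma B.3 gives
$$(C_pa)^p\,\mathbb P(|w_0|>a)\ge(cy)^p\,\mathbb P(|w_0|>cy)\ge c_p\,a^{-C_0(\kappa-p)}/\log a .$$
The constant $C_0$ does not depend on $p$. Letting $p\uparrow\kappa$ shows that $\mathbb P(|w_0|>a)\ge a^{-\kappa-o(1)}$.

**The tail of $J$.** In the definition of $\Delta$, consider the event that both pasts end in the same state $s_0=s$. A common future then produces the same data from both pasts. With tildes referring to the future $\tilde\gamma$,
$$\Delta=(u_0-\tilde u_0)^\top(\theta_0-\theta_0^*)=(z_0-\tilde z_0)^\top(w_0-w_0^*).$$
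The four variables on the right are conditionally independent. By (B.5), $\mathbb P(|\Delta|>ca)\ge c\,\mathbb P(|w_0|>2a)$ for large $a$. On the other hand, Lemma B.2 gives
$$\mathbb P(|\Delta|>2na+1)\le2n\,\mathbb P(|J|>a)+Ce^{-cn}.$$
Taking $n=\lceil C\log a\rceil$ with $C$ large, we obtain
$$\mathbb P(|J|>a)\ge a^{-\kappa-o(1)}. \tag{B.11}$$
Lemma B.1 now gives $\sup_y\mathbb P(|S_T-y|\le T^{1/\kappa-\epsilon})\to0$ for every $\epsilon>0$. Together with the upper bound, this proves the logarithmic limit.

**No Gaussian limit.** Suppose $(Z_N-c_N)/a_N\Rightarrow\mathcal N(0,1)$ with $a_N>0$. The preceding bound forces $a_N\to\infty$. Recomputing the second half of $Z_{2N}$ with an independent past changes it by $O_P(1)$, by (A.2). So $Z_{2N}$ is the sum of two independent copies of $Z_N$, up to $O_P(1)$.

The convergence-of-types theorem gives $a_{2N}/a_N\to\sqrt2$, and hence $a_{2^j}=2^{j/2+o(j)}$. By (B.1), $J\in L^p$ for all $p<2$. This contradicts (B.11), since $\kappa<2$. ∎

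### B.5 Proof of the Extrapolation Threshold (Proposition 5.1)

The norm of the stacked matrix product is the largest of the $L$ individual norms. Stability therefore follows from (A.1) and Jensen's inequality. The second moment of the $j$th product grows at the exponential rate $\log\bar\varrho(\alpha_j)$, as in Appendix B.2. So the formula for $\varrho$ follows once we prove nondegeneracy.

Take $s_t=x_t$. Since $P$ is positive, the laws of the past given the different values of $x_0$ are mutually absolutely continuous. Hence $V_s=V$ does not depend on $s$. By Appendix B.2, $V$ is invariant under all the matrices $\operatorname{diag}(\alpha_1A(x),\dots,\alpha_LA(x))$.

The $L$ blocks are simple modules for the algebra that these matrices generate. They are pairwise nonisomorphic, because the traces $\alpha_j\operatorname{tr}\bar A$ are distinct. Thus $V$ is a direct sum of some of the blocks. If block $j$ were missing, the stationary iterate $\theta_t^{(\alpha_j)}$ would be a constant solving $A(x)\theta+b(x)=0$ for all $x$. Hence $V$ is the whole space.

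Similarly, the laws of $u_1$ given the different values of $x_0$ are mutually absolutely continuous. Their common affine hull is that of the unconditional law of $u_0$. Its direction $O$ is invariant under the transposed matrices, so it is also a sum of blocks. If block $j$ were missing, some constant $u$ would satisfy $h_j\ell+\alpha_jA(x)^\top u=0$ for all $x$, which is excluded. Hence $O$ is the whole space.

Finally, $O_s$ is the image of $O$ under the transposed update matrix at state $s$. That matrix is invertible, since $\alpha_j\|A(s)\|<1$ for every $j$. So $O_s$ is the whole space, and the last assertion follows from Theorem 3.2. ∎
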